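\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Finite Memory Autocratic Strategies of Repeated Games and the Critical Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Palasciano showed that in a discounted game on a finite graph, every value enforced by an opponent agnostic strategy can be enforced with finite memory. We ask how much of this survives without the agnostic hypothesis, taking finite memory to mean a finite automaton with mixed actions and deterministic updates. For a one-state game with finitely many actions and arbitrary real utilities, we prove that every enforceable value is enforced exactly by such an automaton, at all discount factors with at most one exception. At the exceptional discount factor, the existence of an autocratic automaton is undecidable for rational games, and its size has no computable bound. Two examples show that automata cannot be replaced by memory-$n$ strategies, and that with two states finite memory fails on an open set of utilities and discount factors.
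\end{abstract}

\section{Introduction}

A player in a repeated game cannot choose what the opponent does, but can sometimes make that choice irrelevant. Press and Dyson \cite{PD} found memory-$1$ strategies for the Prisoner's Dilemma which hold a linear combination of the expected payoffs at a fixed value against every opponent. Such strategies persist under discounting \cite{HTS}. McAvoy and Hauert \cite{MH} constructed them for general action spaces and named them \textbf{autocratic}.

Palasciano \cite{Pal} carried the theory over to games with several states and deterministic transitions. He studied \textbf{opponent agnostic} strategies, for which the expected future utility, given the autocrat's current action, is the same for each current action of the opponent. His main theorem says that the values they enforce require only the last $L+1$ rounds of memory, where $L$ is the length of the longest chain of states in which the autocrat's action is forced. The case of general autocratic strategies was left open.

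The closest later work is that of Dimou and McAvoy \cite{DM} on discounted games with one state. They show that enforceability can be decided by linear programming, and that it suffices to interpolate between two fixed mixed actions. Their strategies store the interpolation weight, a real number which may take infinitely many values during play. Thus they do not settle whether a finite amount of memory is enough.

Related questions have been answered in other models. Chen et al.\ \cite{Chen} study the memory needed to fix an expectation in turn-based stochastic games. Ueda \cite{Ueda} constructs finite-state autocratic strategies for undiscounted games, using randomized memory updates. When the target is the realized discounted sum rather than its expectation, Bertrand et al.\ \cite{Ber} solve the finite memory problem in pseudo-polynomial time. On the negative side, Ummels and Wojtczak \cite{UW} prove undecidability for finite-state Nash equilibria of stochastic games with many players and many states. Our lower bound needs only one opponent and one matrix.

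\subsection{Description of the Results}

We say a strategy has \textbf{finite memory} if it is played by a finite automaton whose outputs are mixed actions and whose updates are deterministic. Every memory-$n$ strategy is of this kind. Consider a repeated game with a finite real utility matrix $U$, and let $E(\lambda)$ be the set of values which the autocrat can enforce at discount factor $\lambda$ when memory is unrestricted. We define the \textbf{critical discount factor} by
\begin{align}\label{critical}
\lambda^* := \inf\{\lambda\in(0,1) : E(\lambda)\text{ has more than one point}\},
\end{align}
with $\lambda^*=1$ if there is no such $\lambda$.

Theorem \ref{THM_positive} says that whenever $\lambda\neq\lambda^*$, every value in $E(\lambda)$ can be enforced with finite memory. The enforcement is exact, and no arithmetic assumption is made on $U$, $\lambda$ or the value. A count of parameters suggests the opposite. An automaton with $N$ states has $N|\X|$ unknowns and must satisfy $N|\Y|$ equations, where $\X$ and $\Y$ are the action sets of the autocrat and the opponent, and $\Y$ may be much the larger.

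Our main lower bound, Theorem \ref{THM_negative}, concerns the remaining discount factor. For each rational $\lambda\in(0,1)$ we turn a two-counter machine into a rational matrix with $\lambda^*=\lambda$ and $E(\lambda)=[0,1]$. Some value is enforceable with finite memory if and only if the machine halts. Hence this question is undecidable for repeated games, and no computable function of the game bounds the size of the smallest autocratic automaton. There is also a single matrix for which the set of rational values enforceable with finite memory is not computable. These statements are about automata; we do not claim undecidability for the narrower class of memory-$n$ strategies.

Two examples show that the other features of Theorem \ref{THM_positive} are needed as well. Example \ref{EX_small} is a $2\times5$ matrix with $\lambda^*=1/2$. For $1/2<\lambda<3/5$, automata enforce an interval of values, but no memory-$n$ strategy enforces any value, however large $n$ is. Example \ref{EX_two} is a game graph with two states. For each $\lambda_0\in(0,1)$ it carries an open set of utilities for which, at every $\lambda\in[\lambda_0,1)$, an interval of values is enforceable and none is enforceable with finite memory.

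\subsection{Outline of the Proofs}

After each history, an autocratic strategy owes the opponent a definite expected future utility, which we call the promise. A value can be enforced with finite memory exactly when it can be enforced using finitely many promises.

Above $\lambda^*$ the promises can be kept strictly inside an interval, where they evolve by affine contractions. The autocrat then has two small freedoms. They can postpone a small part of the promise, which is multiplied by $1/\lambda$. They can also alter the slope of each contraction by letting the next promise depend on their own realized action. We write promises as formal Laurent polynomials in $1/\lambda$. The first freedom rounds the coefficients, at the price of raising the degree. The second periodically brings the degree back down. Together they confine the promise to a finite set.

At $\lambda^*$ these freedoms may vanish. We design matrices in which each action of the opponent prescribes the mean of the next promise as an affine function of the autocrat's mixed action. A finite set of promises has a least positive element, and we use it to show that no promise lies in $(0,3/4)$. A very small mean must then be carried entirely by one rare action. This makes the next promise a prescribed function of the current one, and it also stops the autocrat from blending different rules for computing that promise. A counter machine can be run on such rules.

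\section{Background and Notation}

\subsection{Games and Memory}

We use the model of \cite{Pal}. There are finitely many states. In state $s$ the autocrat and the opponent simultaneously choose $x$ and $y$ from finite sets $\X_s$ and $\Y_s$. The utility is $U(x,y;s)$, the next state is $T(x,y;s)$, and both players observe the actions. Given $\lambda\in(0,1)$, a behavioural strategy of the autocrat \textbf{enforces} $v$ from $s$ if
\[
\mathbb{E}\Big[(1-\lambda)\sum_{k\geq0}\lambda^kU(x_k,y_k;s_k)\Big]=v
\]
for every behavioural strategy of the opponent, where $s_0=s$. A history is \textbf{accessible} if it has positive probability against some opponent. A repeated game has one state, which we omit from the notation. We write $\Delta(\X)$ for the mixed actions and $U(p,y)=\sum_xp_xU(x,y)$.

An \textbf{automaton} has a finite set of memory states, one of which is initial. Its mixed action is a function of the memory state and the game state. Its next memory state is a function of these and of the action pair just played. A strategy is \textbf{memory-$n$} if, once $n$ rounds have been played, its mixed action depends only on the last $n$ of them.

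\subsection{Self-Generating Sets}

The following notion is adapted from Abreu, Pearce and Stacchetti \cite{APS}.

\begin{defn}
A \textbf{decomposition} of $v$ in state $s$ consists of $p\in\Delta(\X_s)$ and real \textbf{continuations} $w_{xy}$, given for $p_x>0$ and $y\in\Y_s$, such that
\begin{align}\label{decomp}
v=\sum_xp_x\big[(1-\lambda)U(x,y;s)+\lambda w_{xy}\big]\qquad\forall\:y\in\Y_s.
\end{align}
A family $(F_s)$ of bounded sets is \textbf{self-generating} if each $v\in F_s$ has a decomposition with $w_{xy}\in F_{T(x,y;s)}$.
\end{defn}

The first part of the next lemma is a form of \cite[Theorem 2.1]{Pal}.

\begin{lem}[Promises]\label{LEM_promise}
A value $v$ is enforceable from $s$ iff $v\in F_s$ for some self-generating family. It is enforceable with finite memory iff the sets can be chosen finite. In a repeated game, an automaton with $N$ memory states which enforces $v$ gives such a set with at most $N$ elements.
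\end{lem}
\begin{proof}
Suppose a strategy enforces $v$, and let $h$ be accessible. The continuation of the strategy after $h$ also enforces a value. Otherwise the opponent could reach $h$ with positive probability and change the total expectation by changing their play only after $h$. We call this value the \textbf{promise} at $h$. Letting the opponent play $y$ at $h$ gives (\ref{decomp}), so the promises form a self-generating family. For an automaton, the promise depends only on the memory state and the game state.

Conversely, fix a decomposition of each element of a self-generating family. Start with promise $v_0=v$, play the mixed action of the current promise, and replace the promise by $w_{xy}$ after $(x,y)$. By (\ref{decomp}), against any opponent
\[
v=\mathbb{E}\Big[(1-\lambda)\sum_{k<n}\lambda^kU(x_k,y_k;s_k)+\lambda^nv_n\Big].
\]
Letting $n\to\infty$ shows that $v$ is enforced. If the sets are finite, this strategy is an automaton.
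\end{proof}

For a repeated game, (\ref{decomp}) says that $\sum_xp_xw_{xy}=c_\lambda(v,p,y)$, where
\[
c_\lambda(v,p,y):=v+\frac{1-\lambda}{\lambda}\big(v-U(p,y)\big).
\]
Note that $c_\lambda$ is affine in $(v,p)$, with slope $1/\lambda$ in $v$.

\begin{defn}
A \textbf{frame} is a quadruple $(m,M,p^-,p^+)$ with $m\leq M$ and $p^\pm\in\Delta(\X)$ such that $c_\lambda(m,p^-,y)$ and $c_\lambda(M,p^+,y)$ lie in $[m,M]$ for all $y$. It is \textbf{strict} if they all lie in $(m,M)$.
\end{defn}

The next lemma is essentially the two-point characterization of Dimou and McAvoy \cite{DM}.

\begin{lem}[Frames]\label{LEM_frame}
The interval $[m,M]$ of a frame is self-generating. The set $E(\lambda)$ is self-generating, and is either empty or the interval of a frame.
\end{lem}
\begin{proof}
Decompose $v=(1-\tau)m+\tau M$ using $p=(1-\tau)p^-+\tau p^+$ and $w_{xy}=c_\lambda(v,p,y)$. This proves the first claim. By Lemma \ref{LEM_promise}, the bounded set $E(\lambda)$ is the union of all self-generating sets, so it is self-generating. If it is nonempty, let $m$ and $M$ be its infimum and supremum. Each $v\in E(\lambda)$ has a $p$ with $c_\lambda(v,p,y)\in[m,M]$ for all $y$. By compactness of $\Delta(\X)$, the same holds for $v=m$ and $v=M$.
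\end{proof}

If the initial memory state and its updates could be randomized, the two promises $m$ and $M$ would suffice, as is familiar from belief-free equilibria \cite{EHO}. Our automata, like memory-$n$ strategies, have a memory which is determined by the history of play.

\section{Finite Memory and the Discount Factor}

\subsection{Autocratic Automata}

\begin{theorem}[All discount factors but one]\label{THM_positive}
Let $U$ be a finite real matrix and let $\lambda\in(0,1)$ differ from $\lambda^*$. Then every $v\in E(\lambda)$ is enforceable with finite memory.
\end{theorem}

The proof rests on the following lemma, which is proved in Section \ref{SEC_round}.

\begin{lem}[Rounding]\label{LEM_round}
If $(m,M,p^-,p^+)$ is a strict frame, then each $v\in(m,M)$ lies in a finite self-generating set.
\end{lem}

\begin{proof}[Proof of Theorem \ref{THM_positive}]
If $\lambda<\lambda^*$, then $E(\lambda)$ is a self-generating set with at most one point, and we are done.

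Suppose $\lambda>\lambda^*$. We first show that a strict frame exists. For some $\lambda_0<\lambda$ there is a frame $(m_0,M_0,p^-,p^+)$ at discount factor $\lambda_0$ with $m_0<M_0$. We have $c_\lambda-v=r(c_{\lambda_0}-v)$ for a constant $r\in(0,1)$. Hence
\[
m_0+\eps/\lambda\;\leq\;c_\lambda(m_0+\eps,p^-,y)\;\leq\;m_0+r(M_0-m_0)+\eps/\lambda.
\]
For small $\eps>0$ both bounds lie in $(m_0+\eps,M_0-\eps)$. The upper endpoint is symmetric, so $(m_0+\eps,M_0-\eps,p^-,p^+)$ is a strict frame at $\lambda$.

Write $E(\lambda)=[m,M]$ and take a frame with this interval. Frames are defined by affine inequalities, so a convex combination of this frame with the strict one is strict whenever the latter has positive weight. The open intervals of these combinations cover $(m,M)$. By Lemma \ref{LEM_round}, each point of $(m,M)$ lies in a finite self-generating set.

Finally, fix decompositions of $m$ and $M$ with continuations in $[m,M]$. For each continuation in $(m,M)$, choose a finite self-generating set containing it. The union of these sets with $\{m,M\}$ is finite and self-generating.
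\end{proof}

\subsection{The Rounding Lemma}\label{SEC_round}

\begin{proof}[Proof of Lemma \ref{LEM_round}]
After an affine change of $U$ we may assume $m=0$ and $M=1$. Put $\mu=1/\lambda$ and $p(\tau)=(1-\tau)p^-+\tau p^+$, and write
\[
c_\lambda(\tau,p(\tau),y)=\alpha_y+\ell_y\tau.
\]
Choose $\delta>0$ such that $v\in[\delta,1-\delta]$ and $\alpha_y+\ell_y\tau\in[2\delta,1-2\delta]$ for all $y$ and all $\tau\in[0,1]$. Then $|\ell_y|\leq1-4\delta$. In particular $p^-\neq p^+$, since equality would give $\ell_y=\mu$. Distinct probability vectors are linearly independent, so there is $\chi\in\R^{\X}$ with $\sum_xp_x(\tau)\chi_x=\tau$ for all $\tau$. Set
\[
\beta_{xy}=\alpha_y+\ell_y\chi_x,\qquad\eps=\frac{\delta}{\mu+1+\max_x|\chi_x|}.
\]

\medskip\noindent\underline{A family of decompositions}: Suppose $t\in[\delta,1-\delta]$, $|t-\tau|\leq\eps$ and $|\gamma_y-\ell_y|\leq\eps$ for all $y$. Then $\tau\in[0,1]$. Define
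\begin{align}\label{family}
w_{xy}=\beta_{xy}+\gamma_y(\tau-\chi_x)+\mu(t-\tau).
\end{align}
The mean of $w_{xy}$ under $p(\tau)$ is $\alpha_y+\ell_y\tau+\mu(t-\tau)=c_\lambda(t,p(\tau),y)$. Thus $p(\tau)$ and $w$ decompose $t$. Moreover,
\[
|w_{xy}-(\alpha_y+\ell_y\tau)|=|(\gamma_y-\ell_y)(\tau-\chi_x)+\mu(t-\tau)|\leq\delta,
\]
so $w_{xy}\in[\delta,1-\delta]$. It remains to choose $\tau$ and $\gamma_y$ so that only finitely many promises arise.

\medskip\noindent\underline{Formal promises}: Let $G$ be the finite set consisting of $v$, the $\beta_{xy}$ and the $\chi_x$. A \textbf{ledger} is a finitely supported rational array $a=(a_{g,j})_{g\in G,\,j\in\Z}$. We call $j$ the level, and define
\[
\val(a)=\sum_{g,j}a_{g,j}\,g\,\mu^j,\qquad\|a\|=\sum_{g,j}|a_{g,j}|\,\mu^j.
\]
Different ledgers may have the same value. With $B=\max_{g\in G}|g|>0$ we have $|\val(a)|\leq B\|a\|$. Let $[g]$ be the ledger with a single entry $1$ at $(g,0)$, and let $a_-$ be the part of $a$ on negative levels. Let $\sigma$ raise every level by one, so that it multiplies both value and norm by $\mu$.

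Put $\vartheta=1-3\delta$, $H=1/\delta$ and $\eta=\min\{\eps/B,\lambda\}$. We make three choices, in order.
\begin{enumerate}
\item Choose an integer $n\geq1$ and numbers $r_y\in\frac1n\Z$ with $|r_y-\ell_y|\leq\eps$.
\item Choose an integer $J\geq1$ with $\mu^{-J}\leq\eps$ and $\vartheta^JH\leq\eta/2$. Choose integers $e_y$ with $|e_y\mu^{-J}-\ell_y|\leq\eps$.
\item Choose a multiple $D$ of $n$ so large that $\zeta:=|G|(2J+1)\mu^Jn/D$ satisfies $\mu\zeta\leq(1-\vartheta)\eta/2$.
\end{enumerate}
Both $|r_y|$ and $|e_y\mu^{-J}|$ are at most $\vartheta$. For $0\leq i\leq J$, let $\mathcal F_i$ be the set of ledgers which have entries in $\frac1D\Z$, are supported on the levels $-J,\dots,i$, and satisfy
\[
\val(a)\in[\delta,1-\delta],\qquad\|a\|\leq H,\qquad\|a_-\|\leq\vartheta^iH+\eta/2.
\]
Each $\mathcal F_i$ is finite, and $[v]\in\mathcal F_0$. We show that the value of each $a\in\mathcal F_i$ has a decomposition whose continuations are values of ledgers $a^{xy}\in\mathcal F_{i+1}$, where $\mathcal F_{J+1}$ means $\mathcal F_0$. This will finish the proof.

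\medskip\noindent\underline{The case $i<J$}: Let $b$ be obtained from $a$ by rounding each entry towards zero to a multiple of $n/D$. Then $\rho=a-b$ has $\|\rho\|\leq\zeta\leq\eta$. Put
\[
a^{xy}=[\beta_{xy}]+r_y\big(b-[\chi_x]\big)+\sigma\rho.
\]
Its entries lie in $\frac1D\Z$ and its levels lie in $-J,\dots,i+1$. Also
\[
\|a^{xy}_-\|\leq\vartheta\|a_-\|+\mu\zeta\leq\vartheta^{i+1}H+\eta/2.
\]

\medskip\noindent\underline{The case $i=J$}: Let $\rho=a_-$ and $b=a-\rho$. Then $\|\rho\|\leq\eta$ by the choice of $J$. Put
\[
a^{xy}=[\beta_{xy}]+e_y\sigma^{-J}\big(b-[\chi_x]\big)+\sigma\rho.
\]
Its entries lie in $\frac1D\Z$ because $e_y$ is an integer. Its levels lie in $-J,\dots,0$ because $b$ is supported on $0,\dots,J$ and $\rho$ on $-J,\dots,-1$. The bound on $\|a^{xy}_-\|$ required in $\mathcal F_0$ will follow from $\|a^{xy}\|\leq H$.

\medskip
In both cases $\|b\|\leq H$ and $\mu\|\rho\|\leq1$, so
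\[
\|a^{xy}\|\leq1+\vartheta(H+1)+1\leq\vartheta H+3=H.
\]
Finally, take $t=\val(a)$ and $\tau=\val(b)$, so that $|t-\tau|\leq B\eta\leq\eps$. Then $\val(a^{xy})$ is the continuation (\ref{family}), with $\gamma_y=r_y$ in the first case and $\gamma_y=e_y\mu^{-J}$ in the second. It therefore lies in $[\delta,1-\delta]$, and $a^{xy}\in\mathcal F_{i+1}$.
\end{proof}

\subsection{Critical Games}

Our lower bounds for repeated games use matrices of one form. Fix $\lambda$. Given affine functions $\psi$ and $(\psi_y)_{y\in\Y}$ on $\Delta(\X)$, define
\begin{align}\label{matrix}
U(x,y)=\frac{\psi(x)-\lambda\psi_y(x)}{1-\lambda}.
\end{align}
We refer to the functions $\psi_y$ as the \textbf{columns} of the game.

\begin{lem}[Pinning]\label{LEM_pin}
Suppose that $\psi\leq1$ on $\Delta(\X)$, and that the columns include $0$, $1$, $\psi$ and $1-\kappa\psi$ for some $\kappa>0$. Then every nonempty compact self-generating set $F$ satisfies $\{0,1\}\subset F\subset[0,1]$, and every decomposition of $v\in F$ with continuations in $F$ satisfies
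\begin{align}\label{pinned}
\psi(p)=v\qquad\text{and}\qquad\sum_xp_xw_{xy}=\psi_y(p)\quad\forall\:y.
\end{align}
Suppose also that there are $p^\pm\in\Delta(\X)$ with $\psi(p^-)=0$, $\psi(p^+)=1$ and $\psi_y(p^\pm)\in[0,1]$ for all $y$. Then $E(\lambda)=[0,1]$ and $\lambda^*=\lambda$.
\end{lem}
\begin{proof}
We have $c_\lambda(v,p,y)=d+\psi_y(p)$, where $d=(v-\psi(p))/\lambda$. Let $m=\min F$ and $M=\max F$. In any decomposition with continuations in $F$, the columns $0$ and $1$ give
\begin{align}\label{drange}
m\leq d\leq M-1.
\end{align}
Decomposing $M$ gives $M=\psi(p)+\lambda d\leq1+\lambda(M-1)$. Thus $M\leq1$, and $d\leq0$ always.

Now decompose $m$. The column $\psi$ gives $d+\psi(p)\geq m=\psi(p)+\lambda d$, so $d=0$ and $\psi(p)=m$. The column $1-\kappa\psi$ then gives $1-\kappa m\leq M\leq1$, so $m\geq0$. By (\ref{drange}) we conclude that $m=0$, $M=1$ and $d=0$ always. This is the first claim.

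Under the further hypothesis, $(0,1,p^-,p^+)$ is a frame. The first claim applies to $E(\lambda)$, so $E(\lambda)=[0,1]$ and $\lambda\geq\lambda^*$. It also applies to the interval of any frame, and the column $0$ shows that the frame is not strict. The proof of Theorem \ref{THM_positive} gives a strict frame whenever $\lambda>\lambda^*$, so $\lambda=\lambda^*$.
\end{proof}

Conversely, any $p$ and $w$ satisfying (\ref{pinned}) decompose $v$ in the game (\ref{matrix}).

\subsection{Examples}

\begin{exmp}\label{EX_small}
Let $\X=\{0,1\}$, $\psi(0)=-1$ and $\psi(1)=1$. Take the columns $0$, $1$, $\psi$, $1-\psi$ and $\psi/4$. Formula (\ref{matrix}) at discount factor $1/2$ gives
\[
U=\begin{pmatrix}-2&-3&-1&-4&-7/4\\2&1&1&2&7/4\end{pmatrix}.
\]
We keep this matrix fixed and let $\lambda$ vary. By Lemma \ref{LEM_pin}, $\lambda^*=1/2$ and $E(1/2)=[0,1]$. Since the opponent may play the third column forever, $E(\lambda)\subset[-1,1]$ for all $\lambda$.

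\emph{At $\lambda=1/2$, no value is enforceable with finite memory.} Let $F$ be a nonempty finite self-generating set. By (\ref{pinned}), the promise $v$ uses the probabilities $(1-v)/2$ and $(1+v)/2$. The last column at $v=1$ gives $1/4\in F$. Hence the least positive $v\in F$ is at most $1/4$, and both of its probabilities are at least $3/8$. Its continuations in the last column are nonnegative with mean $v/4$. One of them therefore lies in $(0,2v/3]$, a contradiction.

\emph{For $\lambda>1/2$, automata enforce all of $E(\lambda)$, but their size tends to infinity as $\lambda\downarrow1/2$.} The first part is Theorem \ref{THM_positive}, whose proof shows that $E(\lambda)$ is a nondegenerate interval. Suppose there were nonempty self-generating sets of bounded size along a sequence $\lambda_k\downarrow1/2$. Enumerate them, and pass to a subsequence on which the elements and their mixed actions converge and the index of each continuation is constant. The limit is a finite self-generating set at $1/2$, which is impossible.

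\emph{For $\lambda<3/5$, no memory-$n$ strategy enforces any value.} Suppose one does. The first two columns of $U$ differ by a nonzero constant, so two accessible histories of length one have different promises. Extend both by a common action pair for as long as they can be kept accessible with different promises. This cannot be done $n$ times. We thus reach promises $v\neq v'$ whose decompositions $(p,w)$ and $(p',w')$ satisfy $w_{xy}=w'_{xy}$ whenever $p_xp'_x>0$.

It follows that $p\neq p'$, so the two supports cover $\X$, and we may combine $w$ and $w'$ into one array $w$. Put $\Phi_{xy}=(1-\lambda)U(x,y)+\lambda w_{xy}$. The equations $\sum_xp_x\Phi_{xy}=v$ and $\sum_xp'_x\Phi_{xy}=v'$ determine $\Phi_{0y}$ and $\Phi_{1y}$, which are therefore independent of $y$. In other words, the strategy is opponent agnostic in this round. The entries $U(0,y)$ have range $3$ and the continuations lie in $[-1,1]$. Hence $3(1-\lambda)\leq2\lambda$, that is, $\lambda\geq3/5$.

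The threshold $3/5$ is exact. For $\lambda\geq3/5$, the pure actions $0$ and $1$ form a frame with interval $[-1,1]$. Each $v$ in this interval is decomposed by $p_1=(1+v)/2$ and $w_{xy}=c_\lambda(2x-1,x,y)$. This is an opponent agnostic memory-$1$ strategy.
\end{exmp}

\begin{exmp}\label{EX_two}
With two states, failure is no longer confined to one discount factor. Let the second state be absorbing, with a single action pair. In the initial state let $\X=\{0,1\}$ and $\Y=\{0,1,2\}$. Play stays in the initial state if $x=1$ and $y\neq0$, and is absorbed otherwise.

Subtracting a constant from all utilities only translates the enforceable values. Let $u_{xy}$ be the utilities of the initial state after subtracting that of the absorbing state. For $y=1,2$ put $a_y=u_{00}-u_{0y}$ and $b_y=u_{10}-u_{1y}$. Given $\lambda_0\in(0,1)$, consider the nonempty open set of utilities defined by
\[
-2<u_{00}<-1,\qquad1<u_{10}<2,\qquad-\frac{\lambda_0}{10}<a_1<a_2<0<b_1<b_2<\frac{\lambda_0}{2}.
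\]
We claim that for every such utility and every $\lambda\in[\lambda_0,1)$, a nondegenerate interval is enforceable from the initial state, and no value is enforceable there with finite memory.

The only promise in the absorbing state is $0$. Measure promises in the initial state in units of $1-\lambda$, and let $p$ be the probability of action $1$. Then (\ref{decomp}) reads
\[
v=(1-p)u_{00}+pu_{10}=(1-p)u_{0y}+p(u_{1y}+\lambda w_y),\qquad y=1,2.
\]
As $a_y\neq0$, we must have $p>0$. Thus $v\in(u_{00},u_{10}]$ determines $p$, and
\[
w_y=f_y(v):=\frac1\lambda\Big(a_y\frac{u_{10}-v}{v-u_{00}}+b_y\Big).
\]
For $|v|\leq1/2$ the fraction multiplying $a_y$ lies in $(0,5)$, so $|f_y(v)|<1/2$. Hence all of $[-1/2,1/2]$ is enforceable in these units. On the other hand, $f_1$ and $f_2$ are strictly increasing on $(u_{00},u_{10}]$. If both map a nonempty finite set into itself, then both are the identity on it. This contradicts $f_1<f_2$.
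\end{exmp}

\section{The Reduction}

A \textbf{two-counter machine} has finitely many instructions, acting on two nonnegative integers. An instruction either halts, or increments a counter and jumps, or tests a counter. A test jumps to one instruction if the counter is zero, and otherwise decrements it and jumps to another. We use two facts from Minsky \cite{Min}. It is undecidable whether a given machine halts from counters $(0,0)$. There is also a fixed machine for which the set of $c$ such that it halts from $(c,0)$ is not computable.

\begin{theorem}[The critical discount factor]\label{THM_negative}
Fix a rational $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] From a two-counter machine one can compute a rational matrix $U$ with $\lambda^*=\lambda$ and $E(\lambda)=[0,1]$ which has the following properties. If the machine runs forever from $(0,0)$, then no value is enforceable with finite memory. If it halts after $N$ steps, then $0$ is enforceable with finite memory, and every automaton enforcing a value has at least $N$ memory states.
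\item[(b)] There is a rational matrix with $E(\lambda)=[0,1]$ for which the set of rational values enforceable with finite memory is not computable.
\end{enumerate}
\end{theorem}

\begin{cor}
For each rational $\lambda\in(0,1)$, it is undecidable whether a repeated game with a given rational matrix has a finite memory autocratic strategy. Among the games which have one, no computable function of the matrix bounds the least number of memory states.
\end{cor}
\begin{proof}
The first claim follows from (a). For given $N$, the existence of a nonempty self-generating set with at most $N$ elements is a first-order sentence over the ordered field of reals, and such sentences are decidable \cite{Tar}. A computable bound would therefore contradict the first claim.
\end{proof}

We pass through an intermediate model. Let $W=[9/10,19/20]$.

\begin{defn}
A \textbf{rule} is a closed interval $I\subset W$ with rational endpoints, possibly equal, together with a finite list of rational affine maps $I\to W$ called its \textbf{exits}. The list may be empty. A point is \textbf{central} for the rule if $I$ is nondegenerate and the point lies in its closed middle third. Given a set of rules, we call $C\subset W$ \textbf{justified} if each $v\in C$ lies in the interval of a rule all of whose exits send $v$ into $C$.
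\end{defn}

\begin{lem}[Rules as a matrix game]\label{LEM_rules}
Given a rational $\lambda\in(0,1)$, a finite set of rules and a rational $v_*\in W\cup\{1\}$, one can compute a rational matrix with $\lambda^*=\lambda$ and $E(\lambda)=[0,1]$ such that:
\begin{enumerate}
\item[(i)] If $C$ is justified and $v_*\in C\cup\{1\}$, then $C\cup\{0,1\}$ is self-generating.
\item[(ii)] Every nonempty finite self-generating set $F$ contains $v_*$. Each $v\in F\cap W$ lies in the interval of some rule with the following property: if $v$ is central for it, then all its exits send $v$ into $F$.
\end{enumerate}
\end{lem}

We first deduce the theorem, and prove the lemma in Section \ref{SEC_rules}.

\subsection{From Machines to Rules}

The encoding of counters by prime powers is Minsky's. The use of a step counter to make a nonhalting run require infinite memory appears in \cite{UW}.

\begin{proof}[Proof of Theorem \ref{THM_negative}]
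If the counters are $(c_1,c_2)$ after $k$ steps, we record them as $z=2^{-c_1}3^{-c_2}5^{-k}$. Let $P_0=\{2,3,5\}$. Our labels are the instructions, a label $R$, and a label $V_P$ for each $P\subset P_0$. Choose rationals $o_q$ and $h>0$, and put $\code{q}{z}=o_q+hz$, so that the blocks $\{\code{q}{z}:-5\leq z\leq10\}$ of the labels $q$ are disjoint subsets of $W$.

For rationals $0<\gamma_i\leq5$, the notation $q\to(q_1,\gamma_1),\dots,(q_l,\gamma_l)$ stands for the rule with interval $\{\code{q}{z}:-1\leq z\leq2\}$ and the $2l$ exits
\[
\code{q}{z}\mapsto\code{q_i}{\gamma_iz},\qquad\code{q}{z}\mapsto\code{R}{\gamma_iz}.
\]
Its central points are those with $0\leq z\leq1$. We use the following rules.
\begin{enumerate}
\item The interval $\{\code{R}{z}:0\leq z\leq1\}$, with no exits.
\item For each $P$, the point $\code{V_P}{1}$ with no exits, and $V_P\to(V_P,r)$ for each $r\in P$.
\item If $q$ increments the counter with prime $r$ and jumps to $q'$, the rule $q\to(q',1/(5r))$.
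\item If $q$ tests the counter with prime $r$, jumping to $q'$ on zero and to $q''$ otherwise, the two rules
\[
q\to(q',1/5),\,(V_{P_0\setminus\{r\}},1)\qquad\text{and}\qquad q\to(q'',r/5),\,(V_{P_0},r).
\]
\item If $q$ halts, the interval $\{\code{q}{z}:-1\leq z\leq2\}$, with no exits.
\end{enumerate}
Apply Lemma \ref{LEM_rules}, with $v_*$ to be chosen below. Let $q_0$ be the initial instruction, and consider the run from counters $(c,0)$.

Suppose a finite self-generating set $F$ contains $\code{q_0}{2^{-c}}$. By (ii), every element $\code{R}{z}$ of $F$ in the block of $R$ has $0\leq z\leq1$. Now take $\code{q}{z}\in F$ with $0<z\leq1$. If the rule supplied by (ii) has exits, then the point is central for it. So for each of its pairs $(q_i,\gamma_i)$,
\begin{align}\label{step}
\code{q_i}{\gamma_iz}\in F\qquad\text{and}\qquad0<\gamma_iz\leq1.
\end{align}
In particular, if $\code{V_P}{z}\in F$ and $0<z<1$, then $\code{V_P}{rz}\in F$ and $rz\leq1$ for some $r\in P$. Repeating this must end at $1$, so $1/z$ is a product of primes in $P$.

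Consequently, when $\code{q}{z}\in F$ records a configuration at a test, the first test rule can be supplied only if the counter is zero, and the second only if it is positive. By (\ref{step}) and induction, $F$ contains the record of every configuration of the run. These are distinct because of the factor $5^{-k}$. Thus the machine halts, and $|F|$ is at least the number of steps.

Conversely, suppose the machine halts. Collect the records of its configurations. At each test, add the point $\code{V_P}{z}$ required by the correct rule, and the points obtained from it by multiplying $z$ by the prime factors of $1/z$ one at a time. Finally add $\code{R}{z}$ for every $z$ which has occurred. All these $z$ lie in $(0,1]$, and the result is a finite justified set containing $\code{q_0}{2^{-c}}$.

For (a), take $c=0$ and $v_*=\code{q_0}{1}$. The claims follow from (i), (ii) and Lemma \ref{LEM_promise}. For (b), take the fixed machine described above and $v_*=1$. Then $\code{q_0}{2^{-c}}$ is enforceable with finite memory iff that machine halts from $(c,0)$.
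\end{proof}

\subsection{From Rules to Games}\label{SEC_rules}

\begin{proof}[Proof of Lemma \ref{LEM_rules}]
Add the identity map to the exits of every rule. This changes neither (i) nor (ii).

\medskip\noindent\underline{The actions}: Introduce two \textbf{vertices} $j$ for each rule, whose positions $t_j$ are the endpoints of its interval. There are two even if the endpoints coincide. Add vertices $\bot$ and $\top$ with $t_\bot=0$ and $t_\top=1$. The vertices are partitioned into \textbf{groups}: the pair belonging to each rule, $\{\bot\}$ and $\{\top\}$. We give $\{\top\}$ the identity as its only exit. For a vector $\theta$ of weights on the vertices with sum $1$, write $t(\theta)=\sum_j\theta_jt_j$.

Let $K$ be the number of rule vertices, and put $\kappa=1/(2K+6)$ and $\eps=\kappa/200$. The autocrat has an action $x_j$ for each rule vertex and four further actions $x_-,x_+,b,x_*$. Define an affine map $\pi$ by
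\begin{align*}
\pi_{x_j}(\theta)&=\kappa(1-\theta_j),&\pi_{x_-}(\theta)&=\kappa(1-t(\theta)),\\
\pi_b(\theta)&=\eps(1+\theta_\bot),&\pi_{x_+}(\theta)&=\kappa(t(\theta)+\theta_\bot),
\end{align*}
with $\pi_{x_*}$ chosen to make the sum $1$. If $\theta$ is a probability vector, then each displayed coordinate lies in $[0,\kappa]$. In that case $\pi(\theta)$ is a mixed action and $\pi_{x_*}(\theta)\geq1/2$.

In the other direction, for any mixed action $p$ define $\theta_j(p)=1-p_{x_j}/\kappa$ for rule vertices and $\theta_\bot(p)=p_b/\eps-1$. Choose $\theta_\top(p)$ to make the sum $1$. These functions are affine, and they recover $\theta$ from $\pi(\theta)$. Put
\[
h_\pm(p)=p_{x_\pm}-\pi_{x_\pm}(\theta(p)).
\]
Then $p=\pi(\theta(p))$ iff $h_+(p)=h_-(p)=0$.

\medskip\noindent\underline{The columns}: Let $\psi(p)=1-p_{x_-}/\kappa$. Then $\psi\leq1$ on $\Delta(\X)$ and $\psi(\pi(\theta))=t(\theta)$. We use the matrix (\ref{matrix}) with the following columns.
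\begin{enumerate}
\item[(C1)] $0$, $1$, $\psi$ and $1-\kappa\psi$.
\item[(C2)] $h_+$, $-h_+$, $h_-$ and $-h_-$.
\item[(C3)] $\kappa\theta_j$ for each rule vertex $j$.
\item[(C4)] $\eps\sum_{j\in\Gamma}\theta_jf(t_j)$ for each group $\Gamma\neq\{\bot\}$ and each exit $f$ of $\Gamma$.
\item[(C5)] $2\eps v_*\theta_\bot$.
\end{enumerate}
Let $p^-$ and $p^+$ be the images under $\pi$ of the unit masses at $\bot$ and $\top$. They satisfy the hypotheses of Lemma \ref{LEM_pin}, so $E(\lambda)=[0,1]$ and $\lambda^*=\lambda$.

\medskip\noindent\underline{Proof of (i)}: Let $v\in C\cup\{0,1\}$. Let $\Gamma$ be the group of a rule justifying $v$, or $\{\bot\}$ if $v=0$, or $\{\top\}$ if $v=1$. Choose a probability vector $\theta$ on $\Gamma$ with $t(\theta)=v$, and play $p=\pi(\theta)$. For each column we give continuations in $C\cup\{0,1\}$ which satisfy (\ref{pinned}).

For the columns $1$ and $\psi$, and for every column which vanishes at $p$, use the constant continuations $1$, $v$ and $0$ respectively. For $1-\kappa\psi$, use $1$ after every action if $v=0$. If $v\neq0$, then $p_{x_+}=\kappa v$, and we use $0$ after $x_+$ and $1$ otherwise.

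The remaining columns belong to $\Gamma$, and we use continuation $0$ after all actions but one. For $\kappa\theta_j$, let $j'$ be the other vertex of $\Gamma$. Then $p_{x_{j'}}=\kappa\theta_j$, and we use $1$ after $x_{j'}$. The column of an exit $f$ equals $p_bf(v)$, and we use $f(v)$ after $b$. When $v=0$, column (C5) equals $p_bv_*$, and we use $v_*$ after $b$.

\medskip\noindent\underline{Proof of (ii)}: By Lemma \ref{LEM_pin}, $\{0,1\}\subset F\subset[0,1]$. Take $v\in F$ and a decomposition $(p,w)$ with continuations in $F$. By (\ref{pinned}), every column is nonnegative at $p$. So (C2) gives $p=\pi(\theta)$ for $\theta=\theta(p)$, and (C3)--(C5) show that $\theta$ is a probability vector. Also $t(\theta)=v$. We will repeatedly use the following consequence of (\ref{pinned}):
\begin{align}\label{markov}
0\leq w_{xy}\leq\psi_y(p)/p_x,\qquad\text{and some $w_{xy}$ is positive if $\psi_y(p)>0$.}
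\end{align}

Call every action other than $b$ \textbf{heavy}. At the unit mass on a vertex, a heavy action has probability at least $\kappa/20=10\eps$, except for $x_j$ at $j$ and $x_-$ at $\top$. Thus each heavy action has at most one exceptional vertex, and it is never $\bot$. Writing $\theta(\Gamma)$ for the weight of a group, we obtain
\begin{align}\label{heavy}
p_x\geq10\eps\,\theta_\bot\qquad\text{and}\qquad p_x\geq10\eps\min\{\theta(\Gamma),1-\theta(\Gamma)\}
\end{align}
for every heavy $x$ and every group $\Gamma$.

\emph{First, $F$ does not meet $(0,3/4)$.} Suppose it does, and let $v$ be its least positive element. Since $v\geq\frac9{10}(1-\theta_\bot)$, we have $\theta_\bot>1/6$. By (\ref{heavy}) and the formula for $\pi_b$, every action has probability greater than $\eps$. As $v>0$, some group other than $\{\bot\}$ has positive weight. The column of its identity exit satisfies $0<\psi_y(p)\leq\eps v$. By (\ref{markov}) some continuation lies in $(0,v)$, a contradiction.

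\emph{Second, for every $v\in F$ the vector $\theta$ is supported on one group.} Otherwise some group has $0<\theta(\Gamma)\leq1/2$. Take the column of its identity exit, or (C5) if $\Gamma=\{\bot\}$. In either case $0<\psi_y(p)\leq2\eps\theta(\Gamma)$. By (\ref{markov}) and (\ref{heavy}), the continuation after a heavy action is at most $1/5$. After $b$ it is at most $\theta(\Gamma)\leq1/2$ in the first case, and at most $2\theta_\bot/(1+\theta_\bot)\leq2/3$ in the second. So some continuation lies in $(0,3/4)$, a contradiction.

\emph{Finally, the exits are obeyed.} If $v=0$, then $\theta_\bot=1$. In column (C5), each continuation after a heavy action is at most $1/5$, and hence is $0$. Since $p_b=2\eps$, the continuation after $b$ is $v_*$. Thus $v_*\in F$.

If $v\in W$, then the group supporting $\theta$ is that of a rule whose interval contains $v$. Suppose $v$ is central for this rule. Both of its vertices then have weight at least $1/3$, so $p_{x_j}\geq\kappa/3$ for every $j$, and every heavy action has probability at least $10\eps$. The column of an exit $f$ equals $\eps f(v)\leq\eps$. In this column, each continuation after a heavy action is at most $1/10$, and hence is $0$. Since $p_b=\eps$, the continuation after $b$ is $f(v)$. Thus $f(v)\in F$.
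\end{proof}

\end{document}
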